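# How Many Prompts Is a Gated Mixture Worth? Towards Sharp Expressivity Bounds for Open-world Prompt Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-world prompt tuning asks a model to decide whether an image comes from a base or a new class, and then to name the class. Hua et al. (2025) score both stages with OpenworldAUC and argue that one prompt cannot serve them all. Their Gated Mixture-of-Prompts (GMoP) uses two classifier prompts and the maximum of $K$ sub-detectors. We determine how far their argument can be pushed.

We model a prompt as an arbitrary affine head on frozen unit-norm features, and a sub-detector as a logit margin. The competitor pools $m$ prompts into one score per class, by sum or maximum, and uses a margin or softmax detector. Suppose that half of the $C$ classes are base classes and that each pseudo partition retains at least half of these. Fix $K$, let $m=\lfloor C^\alpha\rfloor$, and consider the finite tasks that GMoP solves perfectly. As $C\to\infty$, the worst-case OpenworldAUC of the best pooled model tends to
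$$\frac12+\frac{\min\{\lfloor\alpha\rfloor,K\}}{2K}.$$
Thus **$K+2$ gated prompts can be worth $\Theta(C^K)$ pooled prompts, and never more**. If every sub-detector is perfect by itself, the worst-case cost falls to $\Theta(C)$. The lower bounds come from showing that, at random scales, the sign of a sum of exponentials is computed by a decision tree with parities at its leaves. The hard tasks have very small margins, and all results concern expressivity rather than training.

## 1. Introduction

Prompt tuning adapts a vision-language model such as CLIP (Radford et al., 2021) by learning the text that surrounds each class name (Zhou et al., 2022). In its open-world form (Zhou et al., 2024), test images come from both base and new classes. The model must therefore perform **base-to-new detection** as well as **classification**.

Hua et al. (2025) evaluate the two stages jointly with OpenworldAUC. They identify a conflict, their challenge (C1), in asking one prompt to act as detector, base classifier and new classifier. GMoP resolves it with separate prompts. Its detector is the maximum of $K$ sub-detectors, one for each pseudo partition of the base classes.

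The evidence for this design is empirical, and their generalization bound does not compare architectures. In particular, it remains possible that a few extra prompts, pooled in the ordinary way, would do equally well. We ask: *how many ordinary prompts is GMoP worth?* A full answer should give **(Q1)** the largest gain over one prompt, **(Q2)** the rate at which the gain disappears as prompts are added, and **(Q3)** the feature of GMoP that produces it.

**Table 1.** OpenworldAUC of the best pooled model in the setting of Sec. 2. Here $K$ is fixed and $C\to\infty$.

| Tasks | Pooled prompts $m$ | Always attainable | Ceiling on a hard task |
|---|---|---|---|
| GMoP scores $u$ | $C^j$, $\ 0\le j\le K$ | $\frac{K}{2K-j}u$ | – |
| GMoP scores $1$ | $C^j\le m=o(C^{j+1})$, $\ j<K$ | $\frac12+\frac j{2K}$ | $\frac12+\frac j{2K}+o(1)$ |
| Each sub-detector is also perfect | $o(C)$ | $\frac12$ | $\frac12+o(1)$ |
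| Each sub-detector is also perfect | $KC+1$ | $1$ | $1$ |

Sec. 3 shows what pooled prompts can always achieve. Sec. 4 constructs one task on which they achieve essentially no more, for every $m$ at once. Sec. 5 traces the exponent $K$ to sub-detectors that cover for one another.

The main obstacle is cancellation. A softmax over many prompts can use tiny weights to imitate polynomials, so counting linear regions does not bound its power. We draw the scale of each feature at random. This leaves cancellation able to compute only parities, and we choose a task on which parities are useless.

Our contributions, for the affine-head model and balanced splits of Sec. 2, are:

- **A universal guarantee.** On every finite task, one prompt retains half of the OpenworldAUC of GMoP, and $C^K$ pooled prompts retain all of it.
- **A matching lower bound.** On tasks that GMoP solves, the limiting worst-case value is a staircase. Each factor $C$ in the number of prompts buys exactly $1/(2K)$.
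- **The source of the gap.** For fixed $K$ and individually perfect sub-detectors, $\Theta(C)$ pooled prompts are sufficient, and necessary in the worst case.

## 2. Problem Formulation

Let $\mathcal Y=\mathcal Y_b\cup\mathcal Y_n$ consist of $C\ge16$ classes, with $|\mathcal Y_b|=|\mathcal Y_n|=C/2$. Fix pseudo-base sets $B_1,\dots,B_K$ with union $\mathcal Y_b$ and $|B_k|\ge C/4$.

A **task** $\mathcal D=(\mathcal D_b,\mathcal D_n)$ is a pair of finitely supported distributions of labelled unit vectors in a common Euclidean space. The labels lie in $\mathcal Y_b$ and $\mathcal Y_n$ respectively, and no vector occurs with two labels. For a detector $r$ and classifiers $g,h$,
$$\mathsf{OpenworldAUC}(r,g,h)=\mathbb P\big[g(x_b)=y_b,\ r(x_b)>r(x_n),\ h(x_n)=y_n\big],$$
where $(x_b,y_b)\sim\mathcal D_b$ and $(x_n,y_n)\sim\mathcal D_n$ are independent. A tied prediction counts as an error.

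A **prompt** is a family $s=(s_y)_{y\in\mathcal Y}$ of affine functions of $x$. It is a *cosine prompt* if $s_y(x)=\tau\langle w_y,x\rangle$ with unit vectors $w_y$ and $\tau>0$. Our lower bounds therefore apply to pooled models with any text encoder. Our constructions assume that the required heads can be produced.

**GMoP.** A GMoP model has prompts $s^g,s^h,s^{(1)},\dots,s^{(K)}$. It uses $g=\arg\max_{\mathcal Y_b}s^g_y$, $h=\arg\max_{\mathcal Y_n}s^h_y$ and
$$r=\max_k r^{(k)},\qquad r^{(k)}=\max_{y\in B_k}s^{(k)}_y-\max_{y\in\mathcal Y\setminus B_k}s^{(k)}_y .$$
Hua et al. do not fix a formula for $r^{(k)}$. We use the logit margin from their Sec. 3.2. A common increasing map into $[0,1]$ would not affect the metric.

**Pooled prompts.** A pooled model has prompts $s_{\cdot,1},\dots,s_{\cdot,m}$. Put $E_{y,i}=\exp(s_{y,i})$ and $Z=\sum_{y,i}E_{y,i}$. The score of class $y$ is
$$S_y=\sum_iE_{y,i}\quad\text{(sum pooling)}\qquad\text{or}\qquad S_y=\max_iE_{y,i}\quad\text{(max pooling)}.$$
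The two classifiers maximize $S_y$ within their domains. The detector is
$$\frac{\max_{\mathcal Y_b}S_y}{\max_{\mathcal Y_n}S_y}\quad\text{(margin)}\qquad\text{or}\qquad\frac{\max_{\mathcal Y_b}S_y}{Z}\quad\text{(softmax)}.$$
For $m=1$, these are the detectors in Sec. 3.2 and Algorithm 1 of Hua et al. Averaging any number of text embeddings or logits also falls under $m=1$.

We write $U_m(\mathcal D)$ for the largest OpenworldAUC of any of the four variants with at most $m$ prompts.

## 3. Pooled Prompts and Their Guarantees

We first limit what GMoP can gain. The proof is in App. A.

**Proposition 3.1.** *Suppose that a GMoP model has OpenworldAUC $u$ on a task, and let $j\in\{0,\dots,K\}$. In each of the four variants, some model with $C^j$ prompts has OpenworldAUC at least*
$$\frac{K}{2K-j}\,u .$$
*If $u=1$, the bound improves to $\frac12+\frac j{2K}$.*

**Remark.** A sum of $j$ maxima over $C$ names is a maximum over $C^j$ tuples of names. Hence $C^j$ prompts can reproduce $j$ sub-detectors together with both classifiers. When $u=1$, a random choice of $j$ sub-detectors recognizes at least a fraction $j/K$ of the base images on average. The remaining images are ranked along a random direction.

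The construction ignores $K-j$ sub-detectors and makes no use of cancellation. The next section shows that it is nevertheless optimal in the worst case when $u=1$.

## 4. A Matching Lower Bound

### 4.1 The Hard Task

Let $n$ be the largest integer with $n\equiv3\pmod4$ and $2^n\le C/2$. Then $2^n>C/32$. Define $G:\{\pm1\}^n\to\{\pm1\}$ to be $+1$ exactly when the number of $-1$ entries is $0$ or $1$ modulo $4$. It takes both values equally often (Lem. B.1).

Put $D=Kn$. Split $\sigma\in\{\pm1\}^D$ into $K$ blocks of length $n$, and let $G_k(\sigma)$ be $G$ applied to block $k$. For $e\in\{\pm1\}^K$, let $P_e$ be uniform on $\{\sigma:G_k(\sigma)=e_k\text{ for all }k\}$. Write $P_-$ when all entries of $e$ are $-1$, and $P_k$ when only entry $k$ is $+1$.

Match each base class $y$ with a new class $y'$. Give each pair its own unit vector $u_y=u_{y'}\in\mathbb R^2$. The images are
$$x(y,\sigma,\rho)=\frac1{\sqrt{D+1}}\Big(u_y,\ \big(\cos(\sigma_l\rho_l),\ \sin(\sigma_l\rho_l)\big)_{l\le D}\Big).$$
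The scales $\rho_1,\dots,\rho_D$ are uniform on $\{\Lambda^{-1},\dots,\Lambda^{-T}\}$, independent of each other and of $(y,\sigma)$. The constants $\Lambda,T$ depend only on $C,K$ and are chosen in App. B.4.

In the task $\mathcal D^\star$, labels are uniform within each domain and independent of $\sigma$. New images have $\sigma\sim P_-$. Base images have $\sigma\sim\bar P:=\frac1K\sum_kP_k$.

**GMoP solves this task with cosine prompts.** Both classifiers use the text vectors $(u_y,0)$ and are always correct. Since $2^{n-1}\le C/4$, there is a map $\pi_k:\mathcal Y\to\{\pm1\}^n$ sending $B_k$ onto $G^{-1}(1)$ and $\mathcal Y\setminus B_k$ onto $G^{-1}(-1)$. In prompt $k$, give class $y$ the text vector $\pi_k(y)/\sqrt n$, placed on the sine coordinates of block $k$.

The top logits then belong exactly to those $y$ for which $\pi_k(y)$ equals block $k$ of $\sigma$. So $r^{(k)}$ has the sign of $G_k(\sigma)$, and $r$ is positive on base images and negative on new images.

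The softmax sub-detectors $\max_{y\in B_k}\mathrm{softmax}(s^{(k)})_y$ also solve the task for large $\tau$. Their value is at least $1/C$ when $G_k=1$ and tends to $0$ otherwise.

### 4.2 The Staircase

The proof of our main theorem is in App. B.

**Theorem 4.1.** *The task $\mathcal D^\star$ has dimension at most $2K\log_2C$, and a GMoP model with cosine prompts has OpenworldAUC $1$ on it. For every $m\ge1$ and every $j\in\{0,\dots,K-1\}$,*
$$U_m(\mathcal D^\star)\le\underbrace{\frac12}_{(1)}+\underbrace{\frac j{2K}}_{(2)}+\underbrace{30\left(\frac{2^Km}{C^{j+1}}\right)^{1/(2j+3)}}_{(3)} .$$

**Theoretical insights.** Term **(1)** is the value of perfect classification with a random detector. Term **(2)** is the value of evaluating $j$ of the $K$ blocks. Term **(3)** bounds everything else, including cancellation, partial evaluation of further blocks, and sacrificing accuracy for detection. It vanishes unless $m$ is comparable to $C^{j+1}$ or larger.

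**Corollary 4.2.** *Let $V(m)$ be the infimum of $U_m(\mathcal D)$ over all tasks on which some GMoP model has OpenworldAUC $1$. For fixed $K$ and $\alpha\ge0$,*
$$\lim_{C\to\infty}V(\lfloor C^\alpha\rfloor)=\frac12+\frac{\min\{\lfloor\alpha\rfloor,K\}}{2K}.$$
*For all $C$ and $K$, we have $V(C^K)=1$, while $V(m)\ge1-\frac1{4K}$ requires*
$$m\ge\frac{C^K}{2^K(120K)^{2K+1}} .$$

*Proof.* For $\alpha<K$, apply Prop. 3.1 and Thm. 4.1 with $j=\lfloor\alpha\rfloor$. Prop. 3.1 with $j=K$ gives $V(C^K)=1$ and the case $\alpha\ge K$. For the last claim, take $j=K-1$ in Thm. 4.1. Term (3) must then be at least $1/(4K)$. ∎

This answers **(Q2)**. Together with Prop. 3.1 it also answers **(Q1)**: the largest gain over one prompt tends to a factor of two. The same gain persists against $o(C)$ prompts.

## 5. The Case of Perfect Sub-detectors

On $\mathcal D^\star$, each sub-detector recognizes only part of every base class. GMoP training aims for something different, namely that sub-detector $k$ recognizes all of $B_k$.

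Call a GMoP model **partition-perfect** on a task if it has OpenworldAUC $1$ and each $r^{(k)}$ ranks every image with label in $B_k$ strictly above all other images of the task. The next result is proved in App. C.

**Theorem 5.1.**

1. *If a task admits a partition-perfect GMoP model, then $KC+1$ prompts attain OpenworldAUC $1$ with sum pooling and either detector.*
2. *There is a task $\mathcal D^\circ$ that admits a partition-perfect GMoP model with cosine prompts and satisfies, for every $m\ge1$,*
$$U_m(\mathcal D^\circ)\le\frac12+30K\left(\frac{2^Km}{C}\right)^{1/3}.$$

**Remark.** With perfect sub-detectors, each base class needs to consult only one of them, so their costs add. When any one of $K$ sub-detectors may be the only one to recognize an image, their costs multiply. This answers **(Q3)**. Separating detection from classification is worth $\Theta(C)$ prompts, and the further factor $C^{K-1}$ comes from complementary sub-detectors.

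## 6. Related Work

### 6.1 Open-world Prompt Tuning

Zhou et al. (2024) introduced the two-stage setting and its pseudo partitions. Hua et al. (2025) introduced OpenworldAUC and GMoP. Related metrics are the area under the seen-unseen curve (Chao et al., 2016) and OpenAUC (Wang et al., 2022). Our max-pooled classifiers are the multi-prototype classifiers of Aiolli and Sperduti (2005). We know of no earlier bound on the number of prompts needed to match GMoP.

### 6.2 Expressivity of Linear and Prototype Models

The closest comparison of architectures is due to Daniely et al. (2012). They show that one multiclass linear head essentially contains every tree of halfspaces with one leaf per class. In that setting, routing adds no expressive power. Cor. 4.2 quantifies how this changes when the routing decision is made by GMoP.

The closest lower bounds concern max-plus threshold functions (Hansen and Podolskii, 2015) and nearest-neighbor representations (Hajnal et al., 2022). For example, DiCicco et al. (2024, Cor. 2) show that $\bigwedge_{k\le K}\bigvee_{i\le K^2}(x_{ki}\wedge y_{ki})$ needs $2^{\Omega(K)}$ prototypes. This rests on the sign-rank bound of Razborov and Sherstov (2010). It concerns exact computation and leaves the constant in the exponent unspecified.

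Thm. 4.1 gives the exact exponent of $C$ and the limiting average-case performance at every smaller exponent. It uses real inputs at many scales, so it implies no new Boolean circuit bound.

Several of our ingredients are classical. Prop. 3.1 uses the closure of tropical rational functions under maxima (Zhang et al., 2018). Reading signs from a dominant monomial is the principle behind patchworking (Viro, 2006). Simplifying a model to a decision tree by a random choice follows the pattern of the switching lemma (Håstad, 1986). The function $G$ is a standard relative of the quadratic bent functions (Rothaus, 1976). Lem. B.2 is a doubling inequality of the kind proved by Fefferman and Narasimhan (1995).

## 7. Conclusion

In the affine-head model with fixed $K$, the claim that one prompt cannot replace GMoP extends to $o(C^K)$ pooled prompts and no further. On tasks that GMoP solves, we determined the limiting worst-case loss for every polynomial budget of prompts.

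The results have limits. The hard tasks have tiny margins, and the error terms are informative only for large $C$. The guarantees in Prop. 3.1 and Thm. 5.1(1) assume margin sub-detectors. Ensembles that average separately normalized softmax outputs, and methods that tune the image features, are not covered. Finally, when GMoP is imperfect and $0<j<K$, we only place the worst-case fraction retained by $C^j$ prompts between $\frac K{2K-j}$ and $\frac{K+j}{2K}+o(1)$.

## Impact Statement

This work is theoretical. Its worst-case gaps are not predictions of performance on natural images.

## Appendix A. Proof for Proposition 3.1

Assume $u>0$, fix one of the four variants, and put $p=j/K$.

**Step 1: Reproducing $j$ sub-detectors.** Fix $J\subseteq[K]$ with $|J|=j$ and a threshold $t$. Fix also a vector $v$ such that $\langle v,\cdot\rangle$ is injective on the images of the task. Define
$$f_k=\max_{y\in B_k}s_y^{(k)},\qquad f_k'=t+\max_{y\notin B_k}s_y^{(k)},$$
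$$Q=\sum_{k\in J}f'_k,\qquad P=\max\Big\{Q,\ \max_{k\in J}(Q-f_k'+f_k)\Big\}.$$
Then $\psi:=P-Q=\max\{0,\max_{k\in J}r^{(k)}-t\}$. For $J=\emptyset$, all three functions are $0$.

Both $P$ and $Q$ are maxima of affine functions indexed by subsets of $\mathcal Y^J$. After repeating some of these, write $P=\max_iP_i$ and $Q=\max_iQ_i$ with $i\le C^j$.

Choose $\epsilon>0$ so small that $\psi+\epsilon\langle v,x\rangle$ orders the images lexicographically by $(\psi,\langle v,x\rangle)$. Choose $c$ larger than all its values on the images. Set
$$s_{y,i}=L\big(P_i+\epsilon\langle v,x\rangle-c\big)+s_y^g\quad(y\in\mathcal Y_b),\qquad s_{y,i}=LQ_i+s^h_y\quad(y\in\mathcal Y_n).$$
Within each domain, $S_y$ equals $e^{s^g_y}$ or $e^{s^h_y}$ times a common positive factor. So the classifiers are $g$ and $h$. In every variant, $L^{-1}\log(\text{detector})\to\psi+\epsilon\langle v,x\rangle-c$ as $L\to\infty$. For large $L$ the detector therefore realizes the lexicographic order.

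**Step 2: Averaging.** Let $x_b\sim\mu$ and $x_n\sim\nu$ be independent base and new images, each conditioned on being classified correctly. Let $a$ be the product of the two accuracies, and put $A=\mathbb P[r(x_b)>r(x_n)]$. Then $u=aA$. Write $aW$ for the best value of the chosen variant with $C^j$ prompts.

Choose $J$ and the sign of $v$ uniformly and independently. With probability at least $p$, the set $J$ contains an index attaining $r(x_b)$. Hence a fixed pair is ranked correctly with probability at least

- $1/2$ if $r(x_n)\le t$;
- $(1+p)/2$ if $r(x_n)\le t<r(x_b)$;
- $p$ if $t<r(x_n)<r(x_b)$.

It follows that, for every $t$,
$$W\ge p\,\mathbb P[t<r(x_n)<r(x_b)]+\tfrac12\,\nu(r\le t)\big(1+p\,\mu(r>t)\big).\tag{A.1}$$
Take $t$ to be the largest value of $r$ under $\nu$. This gives $W\ge1/2$, which settles $j=0$. If $u=1$, it gives $W\ge(1+p)/2$.

**Step 3: Combining thresholds.** Let $p>0$. Let $t_1>\dots>t_N$ be the values of $r$ under $\nu$, and put $w_i=\nu(r\le t_i)$ and $w_{N+1}=0$. Define $f(w)=\mu(r>t_i)$ on $(w_{i+1},w_i]$ and $\Phi(w)=\int_w^1f$. Then $\Phi(0)=A$.

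By (A.1), the inequality
$$p\,\Phi(w)+\tfrac12w\big(1+pf(w)\big)\le W$$
holds at each $w_i$. On $(w_{i+1},w_i]$ its left side has derivative $(1-pf)/2\ge0$, so it holds on all of $(0,1]$. Away from the points $w_i$, we obtain
$$\frac{d}{dw}\,\frac{p\Phi(w)+w-W}{w^2}=\frac{2W-2p\Phi(w)-w(1+pf(w))}{w^3}\ge0 .$$
Comparing with $w=1$ gives $p\Phi(w)\le W(1-w^2)-w(1-w)$. By continuity this also holds at $w=0$. Taking $w=1-p$ yields
$$A\le\Phi(1-p)+(1-p)\le(2-p)W .$$
Thus $aW\ge u/(2-p)$. ∎

## Appendix B. Proof for the Lower Bound

### B.1 Proof Outline

A **parity** is a function $\pm\prod_{l\in I}\sigma_l$, where $I$ may be empty. Decision trees query single coordinates, never twice on one path. We identify each leaf with its subcube.

Call $A\subseteq\{\pm1\}^D$ **$m$-simple** if there is a decision tree such that

- $A$ meets at most $m$ leaves, and
- each leaf $L$ has a parity $\chi_L$ with $A\cap L=L\cap\{\chi_L=1\}$.

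We show that, for most $\rho$, a sum of exponentials with $m$ positive coefficients is positive on an $m$-simple set (Lem. B.4). Such a set cannot separate $\bar P$ from $P_-$ well (Lem. B.5). Because OpenworldAUC counts only correctly classified images, one such set for each pair of classes controls the whole model at each threshold (App. B.4).

### B.2 Preliminary Lemmas

**Lemma B.1.** *The function $G$ has mean zero. On any subcube with $q$ free coordinates, and for any parity $\chi$, the mean of $G\chi$ is at most $2^{(1-q)/2}$ in absolute value.*

*Proof.* Let $|\sigma|$ count the entries equal to $-1$. Then $G(\sigma)=\mathrm{Re}[(1-\mathrm i)\mathrm i^{|\sigma|}]$. Its mean is $\mathrm{Re}[(1-\mathrm i)((1+\mathrm i)/2)^n]$, which vanishes for $n\equiv3\pmod4$. On a subcube, the mean of $\mathrm i^{|\sigma|}\chi$ factorizes. Each free coordinate contributes modulus $|1\pm\mathrm i|/2=2^{-1/2}$. ∎

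We use two standard facts about subanalytic sets (Hironaka, 1973; Bierstone and Milman, 1988).

- **(F1)** A bounded set defined by finitely many inequalities between real-analytic functions on $\mathbb R^N$ is subanalytic. Bounded subanalytic sets are closed under coordinate projections and set differences.
- **(F2)** If $z$ lies in the closure of a subanalytic set $X$, there is a real-analytic curve $\gamma:(-1,1)\to\mathbb R^N$ with $\gamma(0)=z$ and $\gamma((0,1))\subseteq X$.

For an entire function $H$ on $\mathbb C^D$, let $\|H\|_R$ be its maximum modulus on $\{\max_l|\zeta_l|\le R\}$.

**Lemma B.2 (Doubling).** *For all $D,M,A_0$ there is $\beta$ such that $\|H\|_2\le\beta\|H\|_{1/2}$ whenever*
$$H(\zeta)=\sum_{i\le M}c_i\exp\Big(\sum_l a_{il}\frac{\sin\rho_l\zeta_l}{\rho_l}+b_{il}\frac{\cos\rho_l\zeta_l-1}{\rho_l^2}\Big)$$
*has real parameters with $|a_{il}|,|b_{il}|\le A_0$ and $0<\rho_l\le1$.*

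*Proof.* By homogeneity, assume $|c_i|\le1$. Both quotients extend to entire functions of $(\rho_l,\zeta_l)$, so we may allow $\rho_l=0$. The parameter $z=(c,a,b,\rho)$ then ranges over a compact box, and $H_z(\zeta)$ is entire in $(z,\zeta)$.

Let $X$ be the set of $(z,\epsilon)$ with $0<\epsilon\le1$ and $\|H_z\|_{1/2}<\epsilon\|H_z\|_2$. This condition reads
$$\exists\zeta\ \forall\xi:\quad|H_z(\xi)|^2<\epsilon^2|H_z(\zeta)|^2,$$
with both quantifiers over compact polydiscs. So $X$ is subanalytic by (F1).

If no $\beta$ exists, the closure of $X$ contains a point $(z_0,0)$. Take a curve $(z(t),\epsilon(t))$ from (F2). The function $H_{z(t)}(\zeta)$ is holomorphic for complex $t$ near $0$ and is not identically zero. Write it as $t^q\tilde H(t,\zeta)$ with $\tilde H(0,\cdot)\not\equiv0$.

Divide the inequality defining $X$ by $t^q$ and let $t\downarrow0$. We get $\|\tilde H(0,\cdot)\|_{1/2}=0$, which is impossible for a nonzero entire function. ∎

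Call an affine function $d_0+\sum_ld_l\sigma_l$ **dominated** if one of $|d_0|,\dots,|d_D|$ exceeds twice the sum of the others. On the cube, such a function always has the sign of its dominant term.

**Lemma B.3.** *Let $\lambda_1,\dots,\lambda_N$ be affine functions whose pairwise differences are dominated. Let $W_i$ be the set of points of the cube at which $\lambda_i$ is largest. Then the nonempty sets $W_i$ are the leaves of a decision tree.*

*Proof.* There are no ties, so the $W_i$ partition the cube. Suppose a subcube $L$ is a union of at least two nonempty sets $W_i$. It suffices to find a coordinate that is constant on each of them but not on $L$. We then query it and recurse.

For two such indices $i,i'$, the difference $\lambda_i-\lambda_{i'}$ takes both signs. Its dominant term is therefore some $d_l\sigma_l$ with $l\ge1$. The coordinate $\sigma_l$ takes opposite constant values on $W_i$ and $W_{i'}$. Choose the pair for which $|d_l|$ is largest.

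Let $i''$ be a third index occurring in $L$. Its coefficient of $\sigma_l$ differs by at least $|d_l|/2$ from that of $\lambda_i$ or $\lambda_{i'}$, say $\lambda_i$. If another coordinate dominated $\lambda_{i''}-\lambda_i$, its coefficient would exceed $|d_l|$ in absolute value. This contradicts our choice. So $\sigma_l$ dominates this difference too, and it is constant on $W_{i''}$. ∎

### B.3 Key Lemmas

A **form** is a function
$$\ell(\theta)=\sum_l\big[a_l\sin\theta_l+b_l(\cos\theta_l-1)\big]$$
with real coefficients. Write $\sigma\rho=(\sigma_l\rho_l)_l$. For fixed $y$, every affine function of $x(y,\sigma,\rho)$ is a constant plus a form evaluated at $\sigma\rho$.

**Lemma B.4 (Random scales).** *For all $D,M$ and $\delta>0$, there are $\Lambda>1$ and $T$ with the following properties. Let $\rho$ be uniform on $\{\Lambda^{-1},\dots,\Lambda^{-T}\}^D$. Fix any $N\le M$ forms $\ell_i$ and real numbers $c_i$.*

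1. *If at most $m$ of the $c_i$ are positive, then with probability at least $1-\delta$ the set $\{\sigma:\sum_ic_ie^{\ell_i(\sigma\rho)}>0\}$ is $m$-simple.*
2. *With probability at least $1-\delta$, there is a decision tree with at most $N$ leaves, on each of which a fixed index maximizes $c_i+\ell_i(\sigma\rho)$.*

*Proof.* Let $a_{il},b_{il}$ be the coefficients of $\ell_i$. For $0<w\le1$ we use
$$w/2\le\sin w\le w,\qquad w^2/3\le1-\cos w\le w^2/2.\tag{B.1}$$

**Step 1: Constants.** Put $A_1=4\log(4M)$, and take $\beta$ from Lem. B.2 with $A_0=MA_1$. Choose $D_0$ such that
$$\beta\,2^D\sum_{|\alpha|>D_0}2^{-|\alpha|}\le\tfrac14,$$
where $\alpha$ ranges over multi-indices in $\mathbb N^D$. Let $N_0$ count the multi-indices with $|\alpha|\le D_0$. Put $\Gamma=\max\{8D,4N_0\}$ and $\Lambda=4\Gamma^2$. Two nonnegative numbers are *separated* if the larger is at least $\Gamma$ times the smaller.

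**Step 2: A likely event.** For each nonempty $I\subseteq[N]$, put $\ell_I=\ell_{\min I}$ and expand
$$H_I(\theta):=\sum_{i\in I}c_ie^{\ell_i(\theta)-\ell_I(\theta)}=\sum_\alpha\kappa_{I,\alpha}\theta^\alpha .$$
Consider the following conditions, for all nonempty $I,J$ and all $|\alpha|,|\alpha'|\le D_0$.

**(a)** If $\alpha\ne\alpha'$, then $|\kappa_{I,\alpha}|\rho^\alpha$ and $|\kappa_{I,\alpha'}|\rho^{\alpha'}$ are separated.

**(b)** Suppose $\kappa_{I,\alpha}\kappa_{J,\alpha'}\ne0$, and let $a_l,b_l$ be the coefficients of $\ell_I-\ell_J$. Then the following $2D+1$ numbers are pairwise separated:
$$\Big|\log\frac{|\kappa_{I,\alpha}|\rho^\alpha}{|\kappa_{J,\alpha'}|\rho^{\alpha'}}\Big|,\qquad|a_l|\sin\rho_l,\qquad|b_l|(1-\cos\rho_l)\qquad(l\le D).\tag{B.2}$$

We claim that each pair fails to be separated with probability at most $4/T$. We fix all scales but one, write that one as $\rho_l=\Lambda^{-z}$, and count the bad values $z\in[T]$. If either number vanishes for all $z$, there are none.

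For a pair in (a), choose $l$ with $\alpha_l\ne\alpha'_l$. For two trigonometric numbers in (B.2), choose an $l$ occurring in one of them. In both cases, by (B.1), their ratio in a suitable order grows by a factor of at least $\Lambda/4=\Gamma^2$ at each step of $z$. It lies in $(1/\Gamma,\Gamma)$ at most once.

For the logarithm and a trigonometric number, choose the index $l$ of the latter. That number shrinks by a factor of at least $\Lambda/2$ at each step. The absolute logarithm is either constant or proportional to $|z-z_0|$ for some real $z_0$. In the constant case there is at most one bad value.

Otherwise, discard the at most two integers with $|z-z_0|<1$. On each remaining side of $z_0$, consecutive values of $|z-z_0|$ differ by a factor of at most $2$. The ratio again grows by at least $\Gamma^2$ per step, so each side has at most one bad value. This proves the claim.

The number of pairs is bounded in terms of $D$ and $M$. So for large $T=T(D,M,\delta)$, conditions (a) and (b) all hold with probability at least $1-\delta$. Fix such a $\rho$.

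**Step 3: Each cluster acts as a monomial.** Join $i$ and $i'$ if
$$|a_{il}-a_{i'l}|\rho_l\le A_1\quad\text{and}\quad|b_{il}-b_{i'l}|\rho_l^2\le A_1\qquad\text{for all }l.$$
Call the connected components *clusters*. Discard those with $H_I\equiv0$. If none remain, the set in part 1 is empty and hence $m$-simple.

For a remaining cluster $I$, Lem. B.2 applies to $H(\zeta)=H_I(\rho_1\zeta_1,\dots,\rho_D\zeta_D)$. Put $h_\alpha=|\kappa_{I,\alpha}|\rho^\alpha$ and $h^*=\max_\alpha h_\alpha$. Then $\|H\|_{1/2}\le2^Dh^*$, and Cauchy's estimate gives
$$h_\alpha\le2^{-|\alpha|}\,\beta\,2^Dh^* .$$
So the $h_\alpha$ with $|\alpha|>D_0$ sum to at most $h^*/4$, and the maximum is attained at some $\alpha_I$ with $|\alpha_I|\le D_0$. By (a), the other $h_\alpha$ with $|\alpha|\le D_0$ also sum to at most $h^*/4$. Hence, for every $\sigma$,
$$\sum_{i\in I}c_ie^{\ell_i(\sigma\rho)}=\chi_I(\sigma)\,e^{\lambda_I(\sigma)}\big(1+\eta_I(\sigma)\big),\qquad|\eta_I|\le\tfrac12.\tag{B.3}$$
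Here $\chi_I=\mathrm{sign}(\kappa_{I,\alpha_I})\,\sigma^{\alpha_I}$ is a parity, and $\lambda_I=\ell_I(\sigma\rho)+\log(|\kappa_{I,\alpha_I}|\rho^{\alpha_I})$ is affine in $\sigma$.

**Step 4: One cluster determines the sign.** For distinct clusters $I,J$, the difference $\lambda_I-\lambda_J$ is a sum of $2D+1$ terms whose absolute values are listed in (B.2). Let $X$ be the largest. Since $\min I$ and $\min J$ are not joined, (B.1) gives $X\ge A_1/3$. By (b), the others sum to at most $X/4$. Therefore $\lambda_I-\lambda_J$ is dominated, and everywhere on the cube
$$|\lambda_I-\lambda_J|\ge3X/4\ge\log(4M).$$

Apply Lem. B.3. On the leaf $W_I$, cluster $I$ contributes at least $\frac12e^{\lambda_I}$ in absolute value. All other clusters together contribute at most $\frac38e^{\lambda_I}$. So the full sum has sign $\chi_I$ on $W_I$.

If $I$ contains no positive coefficient, (B.3) forces $\chi_I\equiv-1$. At most $m$ clusters contain a positive coefficient. This proves part 1.

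**Step 5: Part 2.** Remove repetitions among the functions $c_i+\ell_i$. Each pairwise difference has $2D+1$ terms as in (B.2), with $|c_i-c_{i'}|$ in place of the logarithm. These terms are not all zero. By the argument of Step 2, for large $T(D,M,\delta)$ they are pairwise separated within every difference with probability at least $1-\delta$. All differences are then dominated, and Lem. B.3 applies. ∎

**Lemma B.5.** *Let $A$ be $m$-simple with $m\ge1$. For $0\le j<K$, put $\omega_j=(2^Km/2^{n(j+1)})^{1/(2j+3)}$. Then*
$$\bar P(A)+\Big(1-\frac jK\Big)P_-(A^c)\le1+5\omega_j,\tag{B.4}$$
$$P_e(A)+P_-(A^c)\le1+(4K+1)\omega_0\qquad\text{for every }e\in\{\pm1\}^K.\tag{B.5}$$

*Proof.* Write $\omega=\omega_j$, with $j=0$ for (B.5). Both bounds are trivial if $\omega>1/2$. Otherwise put $q=\lfloor2\log_2(1/\omega)\rfloor$, so that $2\le q<n$.

**Step 1: Truncation.** Cut the tree at depth $d=(j+1)(n-q)$. Remove from $A$ all points in leaves deeper than $d$, and call the result $A'$. Give each newly created leaf the parity $-1$.

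The removed points lie in at most $m$ subcubes, each of uniform measure at most $2^{-d}$. Every $P_e$ has density $\prod_k(1+e_kG_k)\le2^K$. Hence
$$P_e(A\setminus A')\le2^Km\,2^{-d}=\omega^{2j+3}\,2^{q(j+1)}\le\omega.\tag{B.6}$$

Call a block *open* at a leaf if at least $q$ of its coordinates are free. A block that is not open has more than $n-q$ fixed coordinates. So each leaf of the cut tree has at least $K-j$ open blocks.

**Step 2: Open blocks reveal little.** Suppose $e,e'$ differ only in entry $k$. Let $E$ be a union of sets $L\cap\{\chi'_L=1\}$, where the $\chi'_L$ are parities and $L$ ranges over leaves at which block $k$ is open.

Under $Q=(P_e+P_{e'})/2$, block $k$ is uniform and independent of the other blocks. Also,
$$|P_e(E)-P_{e'}(E)|=2\,\big|\mathbb E_Q[G_k\mathbf 1_E]\big| .$$
Condition on one of these leaves and on the other blocks. Block $k$ is then uniform on a subcube with at least $q$ free coordinates, and $\mathbf 1_E=(1+\chi'_L)/2$. Lem. B.1 gives
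$$|P_e(E)-P_{e'}(E)|\le2^{(3-q)/2}\le4\omega.\tag{B.7}$$

**Step 3: Summing over blocks.** Let $E_k$ consist of the points outside $A'$ at whose leaf block $k$ is open. Each point outside $A'$ lies in at least $K-j$ of these sets. By (B.7),
$$1-\bar P(A')\ge\frac1K\sum_kP_k(E_k)\ge\frac1K\sum_kP_-(E_k)-4\omega\ge\Big(1-\frac jK\Big)P_-(A^c)-4\omega .$$
Together with (B.6), this proves (B.4).

For $j=0$, every block is open at every leaf. Changing the entries of $e$ one at a time gives $P_e(A')\le P_-(A')+4K\omega$. Together with (B.6), this proves (B.5). ∎

### B.4 Formal Proof of Theorem 4.1

The dimension is $2Kn+2\le2K\log_2C$, and the GMoP model was given in Sec. 4.1. Define $\mathcal D^\star$ using the constants $\Lambda,T$ of Lem. B.4 for
$$M=2C^{K+1},\qquad\delta=\frac1{C(C^K+1)}.$$

Put $\epsilon_j=(2^Km/C^{j+1})^{1/(2j+3)}$. Then $\omega_j\le\sqrt{32}\,\epsilon_j$ and $1/C\le\epsilon_j$. The bound is trivial for $m>C^K$, and it increases with $m$. So fix a pooled model $(r,g,h)$ with exactly $m\le C^K$ prompts.

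**Step 1: One set for each pair of classes.** Fix $t>0$ and a matched pair $(y,y')$. Recall that $x(y,\sigma,\rho)=x(y',\sigma,\rho)$. For each $\rho$, let
$$A=\{\sigma:S_y>tS_{y'}\}\quad\text{(margin)},\qquad A=\{\sigma:S_y>tZ\}\quad\text{(softmax)}.$$
If an image of class $y$ is classified correctly and has $r>t$, then $S_y$ is the largest base score, so $\sigma\in A$. If an image of class $y'$ is classified correctly and has $r\le t$, then $S_{y'}$ is the largest new score, so $\sigma\notin A$.

**Step 2: The set is usually simple.** We claim that $A$ is $m$-simple with probability at least $1-(m+1)\delta\ge1-1/C$ over $\rho$.

- *Sum pooling.* The set $A$ is the positive set of a sum of at most $m+mC\le M$ exponentials, with $m$ positive coefficients. Apply Lem. B.4(1).
- *Max pooling, margin detector.* There are finitely many pairs $(\sigma,\rho)$. For a sufficiently large $R$, at all of them, $\sigma\in A$ is equivalent to $\sum_iE_{y,i}^R>m\sum_i(tE_{y',i})^R$. Apply Lem. B.4(1) to this sum.
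- *Max pooling, softmax detector.* Lem. B.4(2) gives a tree with at most $m$ leaves, on each of which $S_y=E_{y,i}$ for a fixed $i$. By Lem. B.4(1), each of the $m$ sets $\{E_{y,i}>tZ\}$ is $1$-simple. Attach the corresponding tree below each leaf, skipping queries already answered. The resulting tree shows that $A$ is $m$-simple. We used $m+1$ events, each failing with probability at most $\delta$.

**Step 3: A bound at every threshold.** Define
$$\mathsf{Hit}_b(t)=\mathbb P[g(x_b)=y_b,\ r(x_b)>t],\qquad\mathsf{Hit}_n(t)=\mathbb P[h(x_n)=y_n,\ r(x_n)\le t].$$
Apply (B.4) when $A$ is $m$-simple, and bound its left side by $2$ otherwise. Averaging over $y$ and $\rho$ gives
$$\mathsf{Hit}_b(t)+\Big(1-\frac jK\Big)\mathsf{Hit}_n(t)\le1+5\omega_j+\frac1C\le1+30\epsilon_j.\tag{B.8}$$

**Step 4: Integration.** Let $b$ be the accuracy of $h$. By symmetry between two independent new images,
$$\mathbb E\big[\mathbf 1[h(x_n)=y_n]\,\mathsf{Hit}_n(r(x_n))\big]\ge b^2/2 .$$
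The detector is positive, so (B.8) applies at $t=r(x_n)$. Therefore
$$\mathsf{OpenworldAUC}=\mathbb E\big[\mathbf 1[h(x_n)=y_n]\,\mathsf{Hit}_b(r(x_n))\big]\le b-\Big(1-\frac jK\Big)\frac{b^2}2+30\epsilon_j .$$
The right side is nondecreasing in $b\in[0,1]$. At $b=1$ it equals $\frac12+\frac j{2K}+30\epsilon_j$. ∎

## Appendix C. Proof for Theorem 5.1

**Part 1.** Choose $t_k$ strictly between the values of $r^{(k)}$ on images with label in $B_k$ and its values on all other images. For large $L$, the function
$$F_k=\sum_{y\in B_k}e^{Ls_y^{(k)}}-\sum_{y\notin B_k}e^{L(s_y^{(k)}+t_k)}$$
is positive on the former images and negative on the latter. Rescale the $F_k$ by positive constants so that $|F_1|>\dots>|F_K|$ at every image of the task. For a base class $y$, let $k(y)$ be the least $k$ with $y\in B_k$.

Put $\bar F=0$ for the margin detector, and $\bar F=\frac2C\sum_{y\in\mathcal Y_b}F_{k(y)}$ for the softmax detector. With $R=c\sum_{k,y}e^{Ls_y^{(k)}}$, define
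$$S_y=R+F_{k(y)}+\epsilon e^{s_y^g}\quad(y\in\mathcal Y_b),\qquad S_y=R-\bar F+\epsilon e^{s_y^h}\quad(y\in\mathcal Y_n).$$
For large $c$, each $S_y$ is a positive combination of $KC+1$ exponentials of affine functions. This is therefore a sum-pooled model with $KC+1$ prompts.

Its new classifier is $h$. At a base image with label $y$, the value $F_{k(y)}$ is positive and is the unique largest of $F_1,\dots,F_K$. Among classes that share the index $k(y)$, the term $\epsilon e^{s^g_y}$ selects $y$. So the base classifier is correct for small $\epsilon$.

As $\epsilon\to0$, the margin detector tends to $1+\max_yF_{k(y)}/R$. In the softmax case $Z\to CR$, so the detector tends to $1/C$ times the same expression. That expression exceeds $1$ on base images and is below $1$ on new images. Hence OpenworldAUC equals $1$ for small $\epsilon$.

**Part 2.** Define $\mathcal D^\circ$ as $\mathcal D^\star$, except that a base image of class $y$ has $\sigma\sim P_{e(y)}$. Here $e_k(y)=+1$ exactly when $y\in B_k$. The sets $B_k$ cover $\mathcal Y_b$, so base and new images remain distinct.

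In the GMoP model of Sec. 4.1, $r^{(k)}$ is positive on images with label in $B_k$ and negative on all others. The model is therefore partition-perfect.

Repeat App. B.4 with $j=0$, using (B.5) in place of (B.4). The error in (B.8) becomes
$$(4K+1)\omega_0+1/C\le30K\epsilon_0 ,$$
and Step 4 gives the stated bound. ∎
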